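\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bR}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}\ }

\title{\bf Full Ghirlanda--Guerra identities under finite variance and universality of Gibbs measures in mixed $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unperturbed Ising mixed $p$-spin models with i.i.d.\ couplings of mean zero and variance one, at any positive temperature and any external field $h$. We prove the Ghirlanda--Guerra identities for every continuous function of the overlap (of its absolute value for even models with $h=0$), uniformly over bounded functions of the replicas. As a consequence, overlap arrays and spin distributions converge to limits that do not depend on the law of the couplings. No genericity is assumed. If the couplings also have a finite fourth moment, and either $h=0$ or their third moment vanishes, then the disorder-averaged law of any fixed number of replicas is universal in total variation. This covers the Sherrington--Kirkpatrick model with Bernoulli couplings at all positive temperatures. A high-temperature example shows that the condition on the third moment cannot be dropped when $h\neq0$.

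\medskip
\noindent\emph{Keywords:} mixed $p$-spin models; Ghirlanda--Guerra identities; universality; ultrametricity; total variation.

\smallskip
\noindent\emph{Mathematics Subject Classification:} 82D30, 60K35, 82B44.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies how much the Gibbs measure of a mean-field spin glass depends on the law of its couplings. Our main interest is in non-generic models such as the Sherrington--Kirkpatrick (SK) model, with no perturbation added to the Hamiltonian.

Write $[N]=\{1,\dots,N\}$ and $\Sigma_N=\{-1,1\}^N$. Let $\xi_\bi$, for $\bi\in[N]^p$ and $p\ge2$, be independent copies of a random variable $\xi$ whose law does not depend on $N$ and satisfies
\begin{equation}\label{mom}
\E\xi=0,\qquad \E\xi^2=1.
\end{equation}
Throughout, $h\in\R$ and $\beta=(\beta_p)_{p\ge2}$ is a real sequence with $0<\|\beta\|^2:=\sum_p2^p\beta_p^2<\infty$. The Hamiltonian is
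\begin{equation}\label{H}
H_{N,\xi}(\sigma)=\sum_{p\ge2}\frac{\beta_p}{N^{(p-1)/2}}\sum_{\bi\in[N]^p}\xi_\bi\sigma_\bi+h\sum_{i=1}^N\sigma_i,\qquad \sigma_\bi=\sigma_{i_1}\cdots\sigma_{i_p}.
\end{equation}
The SK model has $\beta_p=0$ for $p\ge3$. The letter $g$ stands for standard Gaussian couplings. The Gibbs measure is $G=e^H/Z$, and $\la\cdot\ra$ is the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $G$. For $u,u'\in\R^N$ put $R(u,u')=u\cdot u'/N$, and let $R_{\ell,\ell'}=R(\sigma^\ell,\sigma^{\ell'})$. We call the model \emph{symmetric} if $h=0$ and $\beta_p=0$ for all odd $p$, and set
\[
Q_{\ell,\ell'}=|R_{\ell,\ell'}|\ \text{ in the symmetric case},\qquad Q_{\ell,\ell'}=R_{\ell,\ell'}\ \text{ otherwise}.
\]

The limiting free energy is universal under \eqref{mom}, by work of Talagrand \cite{T02}, Guerra and Toninelli \cite{GT}, Carmona and Hu \cite{CH}, and Chatterjee \cite{Cha}. For Gibbs measures, Auffinger and W.-K.~Chen \cite{AC} proved that
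\begin{equation}\label{TV}
\lim_{N\to\infty}\ \sup_{F:\Sigma_N^n\to[-1,1]}\big|\E\la F\ra_{H_{N,\xi}}-\E\la F\ra_{H_{N,g}}\big|=0\qquad\text{for all }n\ge1
\end{equation}
when the first four moments of $\xi$ are Gaussian, and also when $\beta_2=\beta_3=0$ and $\E|\xi|^3<\infty$.

Our starting point is the paper of Y.-T.~Chen \cite{YTC}. Its first main theorem shows that, under \eqref{mom} alone, the Ghirlanda--Guerra identities \cite{GG} hold for those powers $R_{1,2}^p$ with $\beta_p\ne0$. In the SK model this is a single power, whereas Panchenko's ultrametricity theorem \cite{Pultra} uses all of them. The paper deduces universality of spin distributions for generic mixtures. It also asks whether \eqref{TV} holds in the SK model with fewer matching moments, in particular for Bernoulli couplings. It proves a version with three matching moments, in which a Viana--Bray perturbation is added and iterated limits are taken.

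Two recent results bear on these questions. Aronow and Lopatto \cite{AL} proved the full identities and identified the limiting overlap array in unperturbed \emph{Gaussian even} mixtures. Through \eqref{TV}, this extends to the couplings allowed in \cite{AC}. Pei \cite{Pei} proved a quantitative form of \eqref{TV} for bounded symmetric couplings in the zero-field SK model at the critical temperature. His bound is in terms of $\E\la R_{1,2}^2\ra$, which does not tend to zero at low temperature.

Our first main result (Theorem~\ref{thm:GG}) removes the condition $\beta_p\ne0$ from \cite[Theorem~2.1]{YTC}. Under \eqref{mom}, for every mixture and field, the identities hold for all continuous functions of $Q_{1,2}$, uniformly over bounded functions of the replicas. The second (Theorem~\ref{thm:spin}) removes genericity from \cite[Theorem~3.1]{YTC}. Under \eqref{mom}, the array $Q$ converges to the overlap array of the Ruelle cascade of the Parisi measure, and the spin distributions have a universal limit.

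The third main result (Theorem~\ref{thm:TV}) answers the question above. Without any perturbation, \eqref{TV} holds as soon as \eqref{mom} holds together with
\[
\E\xi^4<\infty\qquad\text{and}\qquad h\,\E\xi^3=0 .
\]
Thus, given a finite fourth moment, three matching moments always suffice, and two suffice in zero field. Proposition~\ref{prop:sharp} shows that \eqref{TV} can fail at high temperature when $h\,\E\xi^3\ne0$, so three is the smallest number of matching moments that works for all models. We do not claim that finiteness of the fourth moment is necessary, and we obtain no rates.

The proof of the identities replaces the energy by other self-averaging quantities, namely site averages of functions of local fields. For Gaussian couplings they concentrate at an exponential rate. Such concentration is visible in free energies, and so self-averaging passes to all couplings with finite variance. We then look at the rare sites whose couplings are strongly aligned with a chosen direction. At such a site, the spin of another replica reveals the sign of that replica's overlap with the direction. A first use of this fact produces a vector whose overlap with a new replica is nearly constant up to sign, unless that replica is nearly orthogonal to the first. A second use, with a direction built from this vector, detects whether an overlap exceeds a given threshold. Integration by parts then gives the identities for threshold functions.

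Several ingredients come from elsewhere. The log-concavity of Gaussian disorder conditioned on a Gibbs sample is used by Boursier and Mourrat \cite{BM}; see also H.-B.~Chen, Ho and Issa \cite{CHI}. Integration by parts against functions that favor large cavity fields, and the sign rule for triple products of overlaps, appear in \cite{AL}. There they are combined with finite-replica interpolation bounds and the Parisi diffusion, which we do not use. The cavity computation in Section~\ref{sec:spin} is Panchenko's \cite{Pspin}, as adapted to general couplings in \cite{YTC}. The reduction of \eqref{TV} to multi-overlap identities is from \cite{YTC}, and we carry it out with the mixture interpolation used in \cite{Pei}.

\paragraph{Organization of the paper.} Section~\ref{sec:GG} proves the identities, and Section~\ref{sec:spin} treats overlap arrays and spin distributions. Section~\ref{sec:multi} derives the multi-overlap identities needed for the total variation results of Section~\ref{sec:TV}. Section~\ref{sec:L} records the replacement lemma used throughout.

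\section{Universality of the full Ghirlanda--Guerra identities}\label{sec:GG}

We use the following known facts.
\begin{enumerate}
\item[(F1)] For Gaussian couplings, $N^{-1}\E\log Z\to\min_\zeta\mathscr P_{\beta,h}(\zeta)$, where $\mathscr P$ is the Parisi functional and $\zeta$ ranges over probability measures on $[0,1]$ \cite{T06,Pparisi}. The functional is jointly continuous in $(\beta,\zeta)$. It has a unique minimizer $\mu=\mu_{\beta,h}$, the Parisi measure. For each $\zeta$, the function $h\mapsto\mathscr P_{\beta,h}(\zeta)$ is even, with second derivative in $(0,1]$ \cite{ACu}.
\item[(F2)] For Gaussian couplings, $\E\la R_{1,2}^p\ra\to\int q^p\,d\mu$ whenever $\beta_p\ne0$ \cite[Theorem~3.7]{Pbook}.
\item[(F3)] Let $T$ be an infinite random nonnegative definite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that, for each $n$, the law of $T_{1,n+1}$ given $(T_{\ell,\ell'})_{\ell,\ell'\le n}$ is $n^{-1}(\zeta+\sum_{\ell=2}^n\delta_{T_{1,\ell}})$. Then $T_{2,3}\ge\min(T_{1,2},T_{1,3})$ a.s., and $T$ has the law of the overlap array of the Ruelle cascade directed by $\zeta$. See \cite{Pultra} and \cite[Chapter~2]{Pbook}.
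\item[(F4)] If $\pi$ has a log-concave density with respect to the standard Gaussian measure on $\R^d$, then $\Var_\pi f\le\pi(|\nabla f|^2)$, and $\pi(|f-\pi f|>r)\le2e^{-r^2/2}$ for $1$-Lipschitz $f$ \cite{Led}.
\end{enumerate}

\begin{thm}\label{thm:GG}
Assume \eqref{mom}. For every $\beta$ with $0<\|\beta\|<\infty$, every $h\in\R$, every $n\ge1$ and every continuous $\phi:[-1,1]\to\R$,
\begin{equation}\label{GG}
\lim_{N\to\infty}\sup_{F:\Sigma_N^n\to[-1,1]}\Big|\E\la\phi(Q_{1,n+1})F\ra-\frac1n\E\la F\ra\int\phi\,d\mu-\frac1n\sum_{\ell=2}^n\E\la\phi(Q_{1,\ell})F\ra\Big|=0 .
\end{equation}
\end{thm}

The case $n=1$, $F=1$ says that $Q_{1,2}$ converges in law to $\mu$. Hence the choice $\phi(q)=q^p$ with $\beta_p\ne0$ recovers \cite[Theorem~2.1]{YTC}.

We prove \eqref{GG} in a slightly wider setting, which will be needed later. Fix $(\beta,h)$. A sequence of Hamiltonians $H_N$ is \emph{admissible} if it is obtained from \eqref{H}, with any coupling law satisfying \eqref{mom}, by
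\begin{itemize}
\item replacing $\beta$ with $\beta(N)$, where $\|\beta(N)-\beta\|\to0$, and
\item adding a deterministic function $V_N(\sigma)$ with $\sup_N\|V_N\|_\infty<\infty$.
\end{itemize}
The measure $\mu$ and the definition of $Q$ always refer to $(\beta,h)$. For $\bi\in[N]^p$ put $b_\bi=|\beta_p(N)|N^{-(p-1)/2}$. Then
\begin{equation}\label{b}
\sup_\bi b_\bi\le CN^{-1/2},\qquad\sum_\bi b_\bi^2\le CN,\qquad\sum_{\bi\ni k}b_\bi^2\le C,\qquad\sum_{\bi\ni k,k'}b_\bi^2\le\frac CN .
\end{equation}
The last sum is over indices containing $k$ and $k'$ at two different positions. Constants $C,c>0$ may depend on the admissible sequence and on other fixed data, but never on $N$ or $F$.

Fix $p$ with $\beta_p\ne0$. If $h=0$ and the model is not symmetric, choose $p$ odd. For $k\in[N]$, $\sigma\in\Sigma_N$ and $u\in\R^N$, define
\[
y_k(\sigma,u)=\frac{\sgn\beta_p}{N^{(p-1)/2}}\sum_{\bj\in[N]^{p-2}}\sum_{j=1}^N\xi_{k,\bj,j}\,\sigma_\bj u_j .
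\]
For large $N$, the $p$-spin term of $H_N$ equals $|\beta_p(N)|\sum_k\sigma_ky_k(\sigma,\sigma)$. We identify linear forms in the couplings with their coefficient vectors. Different values of $k$ involve disjoint sets of couplings, and
\begin{equation}\label{inner}
\text{the inner product of $y_k(\sigma,u)$ and $y_k(\sigma',u')$ is }R(\sigma,\sigma')^{p-2}R(u,u').
\end{equation}

Next we mark the sites at which $X_k:=y_k(\sigma^1,\sigma^1)$ is large. For $x\ge0$ let
\[
\chi_x(y)=\big(1+e^{-x(y-x)}\big)^{-1},\qquad\lambda(1,y)=\log\chi_x(y),\qquad\lambda(0,y)=\log(1-\chi_x(y)).
\]
The function $\lambda$ is concave in $y$, and its derivatives of positive order are bounded. Given the couplings and the replicas, the \emph{marks of level $x$} are independent variables $v_k\in\{0,1\}$ with means $\chi_x(X_k)$. We include them in $\la\cdot\ra$, so that $(\sigma^1,\dots,\sigma^n,v)$ has weight
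\begin{equation}\label{W}
W=\prod_{\ell\le n}G(\sigma^\ell)\ \exp\sum_{k=1}^N\lambda(v_k,X_k).
\end{equation}
Marks of level $0$ are fair coins, independent of everything else. Put $X_k'=y_k(\sigma^1,v)$. For $\psi:\{-1,1\}\times\{0,1\}\times\R^2\to\R$ write
\[
\psi_k=\psi(\sigma_k^1,v_k,X_k,X_k'),\qquad\Psi=\frac1N\sum_{k=1}^N\psi_k,\qquad\Lambda_N(\psi)=\E\la\Psi\ra_{H_{N,g}} .
\]
Call $\psi$ \emph{smooth} if it is bounded and has bounded continuous derivatives up to order three.

\begin{prop}\label{prop:SA}
For every level $x$, every smooth $\psi$ and every admissible sequence,
\[
\lim_{N\to\infty}\E\la|\Psi-\Lambda_N(\psi)|\ra=0 .
\]
\end{prop}

\begin{proof}
Steps 1--3 concern the Gaussian model $H_{N,g}$. Its terms of order other than $p$ form a Gaussian vector indexed by $\Sigma_N$. We may therefore regard the disorder as a finite-dimensional standard Gaussian vector $g$, whose coordinates include the couplings of order $p$. Take $n=1$ in \eqref{W} and write $\omega=(\sigma^1,v)$.

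\step1 The law $\pi_\omega$ of $g$ given $\omega$ has density proportional to $W(\omega)$ with respect to the Gaussian measure. Since $\log Z$ is convex in $g$, the function $\log W(\omega)$ is concave. Also $|\nabla\log W|\le C\sqrt N$ and $|\nabla\Psi|\le C/\sqrt N$. By (F4),
\begin{equation}\label{condconc}
\pi_\omega\big(|\Psi(\omega)-\pi_\omega\Psi(\omega)|>\epsilon\big)\le2e^{-c\epsilon^2N}.
\end{equation}

\step2 Suppose that $\omega$ and $\omega'$ differ at no more than $\delta N$ sites, where $\delta\le1$. We claim that
\begin{equation}\label{holder}
|\pi_\omega\Psi(\omega)-\pi_{\omega'}\Psi(\omega')|\le C\sqrt\delta .
\end{equation}
For $s\in[0,1]$, let $\pi_s$ have density proportional to $W(\omega)^{1-s}W(\omega')^s$. Then (F4) applies to $\pi_s$. Integration by parts and the bound on $\nabla\log W$ give $|\pi_s(g)|\le C\sqrt N$.

The forms $\Delta_k=X_k(\omega')-X_k(\omega)$ and $\Delta_k'=X_k'(\omega')-X_k'(\omega)$ have squared norms at most $C\delta$, and different $k$ involve disjoint coordinates. Separating variances from squared means, we get
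\begin{equation}\label{Delta}
\pi_s\sum_k\big(\Delta_k^2+(\Delta_k')^2\big)\le C\delta\big(N+|\pi_s(g)|^2\big)\le C\delta N .
\end{equation}
Let $U=\log W(\omega')-\log W(\omega)$. The term $\log Z$ cancels, and the difference of the two energies has variance at most $C\delta N$. Hence $|\nabla U|^2\le C\delta N+C\sum_k\Delta_k^2$. By (F4) and \eqref{Delta},
\[
\Big|\frac d{ds}\pi_s\Psi(\omega)\Big|=|\Cov_{\pi_s}(\Psi(\omega),U)|\le C\sqrt\delta .
\]
Moreover, \eqref{Delta} gives $\pi_1|\Psi(\omega')-\Psi(\omega)|\le C\sqrt\delta$. This proves \eqref{holder}.

Let $\theta(\omega)$ be the empirical distribution of the pairs $(\sigma_k^1,v_k)$. By symmetry between sites, $\pi_\omega\Psi(\omega)$ is a function of $\theta(\omega)$. By \eqref{holder}, this function is $\frac12$-H\"older, uniformly in $N$.

\step3 Say that a bounded observable is \emph{exponentially concentrated} if, for every $\epsilon>0$, it deviates from its mean by more than $\epsilon$ with $\E\la\cdot\ra$-probability at most $e^{-c(\epsilon)N}$ for large $N$. By \eqref{condconc} and Step 2, $\Psi$ has this property whenever $\theta$ does.

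Let $M=\sum_k\sigma_k^1$, and let $m_*$ be the derivative of $\mathscr P_{\beta,\cdot}(\mu)$ at $h$. By (F1), $m_*\ne0$ if $h\ne0$, and
\[
\min_\zeta\mathscr P_{\beta,h+s}(\zeta)\le\mathscr P_{\beta,h}(\mu)+sm_*+s^2/2 .
\]
For fixed $s\ne0$, Gaussian concentration of $\log Z$ then gives $\la e^{sM}\ra\le e^{N(sm_*+s^2)}$ outside an event of exponentially small probability. By Markov's inequality, $M/N$ is exponentially concentrated, and its mean tends to $m_*$.

At level $0$, it follows from Hoeffding's inequality that $\theta$ is exponentially concentrated, and hence so is every $\Psi$. At level $x>0$, Hoeffding's inequality reduces the concentration of $\theta$ to that of $M/N$ and of $N^{-1}\sum_k\one\{\sigma_k^1=\pm1\}\chi_x(X_k)$. These observables do not involve the marks, so they are covered by the case of level $0$. Thus $\Psi$ is exponentially concentrated at every level.

\step4 Now take any admissible sequence. For $|s|\le1$ let
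\[
f(s)=\frac1N\log\sum_{\omega}\exp\Big(H_N(\sigma^1)+\sum_k\lambda(v_k,X_k)+sN\Psi\Big),
\]
so that $f(s)-f(0)=N^{-1}\log\la e^{sN\Psi}\ra$. A coupling $\xi_\bi$ enters at most one pair $(X_k,X_k')$, with coefficients bounded by $Cb_\bi$. Hence $|\partial_\bi^r(Nf)|\le Cb_\bi^r$ for $r=1,2,3$. The Efron--Stein inequality gives $\Var f(s)\le C/N$.

By Lemma~\ref{lem:L} and \eqref{b}, making all couplings Gaussian changes $\E f(s)$ by $o(1)$. Removing $V_N$ changes it by $O(1/N)$. Replacing $\beta(N)$ by $\beta$ then changes it by at most $C\|\beta(N)-\beta\|$, by the bound on the expected maximum of $2^N$ Gaussian variables.

Fix $\epsilon>0$. In the Gaussian model, Jensen's inequality and Step 3 show that, for all sufficiently small $|s|$,
\[
\E f(s)-\E f(0)-s\Lambda_N(\psi)\le\frac1N\log\E\la e^{sN(\Psi-\Lambda_N(\psi))}\ra\le\epsilon|s|+o(1).
\]
Fix such an $s>0$. For the admissible sequence it follows that $\la e^{\pm sN(\Psi-\Lambda_N(\psi))}\ra\le e^{2\epsilon sN}$ with probability tending to one. On this event, $\la\one\{|\Psi-\Lambda_N(\psi)|>3\epsilon\}\ra\le2e^{-\epsilon sN}$. Since $\Psi$ is bounded, the proposition follows.
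\end{proof}

Let $\E^*$ denote expectation in the following modified model. A site $k$ is chosen uniformly from $[N]$, and the couplings $\xi_\bi$ with $\bi\ni k$ are replaced by independent standard Gaussians. We call these couplings the \emph{star} of $k$. By Lemma~\ref{lem:L} and \eqref{b}, for smooth $\psi$,
\begin{equation}\label{star}
\E^*\la F_k\psi_k\ra=\frac1N\sum_{k=1}^N\E\la F_k\psi_k\ra+o(1),
\end{equation}
uniformly over functions $F_k$ of $(k,\sigma^1,\dots,\sigma^n,v)$ bounded by one.

\begin{lem}\label{lem:dec}
Fix $n$, a level $x$ and an admissible sequence.
\begin{enumerate}
\item[\rm(a)] Under $\E^*\la\cdot\ra$, conditionally on $(k,\sigma^1,\dots,\sigma^n,v)$, every linear form of norm one in the star has a density between $e^{-y^2/2-C(1+|y|)}$ and $e^{-y^2/2+C(1+|y|)}$. In particular, if $Y$ is a form of norm $s$, the conditional mean of $e^Y$ is at most $e^{s^2/2+C(1+s)}$.
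\item[\rm(b)] If $\psi$ is continuous and grows at most polynomially, then
\[
\E^*\la F\psi_k\ra=\Lambda_N(\psi)\,\E\la F\ra+o(1),
\]
uniformly over functions $F$ of $(\sigma^1,\dots,\sigma^n,v)$ bounded by one.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\partial_\bi\log W|\le Cb_\bi$. By \eqref{b}, $\log W$ is therefore a $C$-Lipschitz function of the star. This property survives integration over the other couplings and over the directions orthogonal to the form. So the density of the form with respect to the standard Gaussian law has a $C$-Lipschitz logarithm. Since the density integrates to one, its logarithm at $0$ is bounded. This gives (a).

For smooth $\psi$, (b) follows from \eqref{star} and Proposition~\ref{prop:SA}. By (a), all moments of $X_k$ and $X_k'$ are bounded uniformly in $N$, both under $\E^*\la\cdot\ra$ and in the Gaussian model. The general case follows by approximating $\psi$ with smooth functions of compact support.
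\end{proof}

The next lemma says that a large field in a chosen direction determines the spin of a second replica.

\begin{lem}\label{lem:probe}
Fix a level $x$, an admissible sequence and $\eta>0$. There is a function $\delta(t)$, tending to $0$ as $t\to\infty$, with the following property. Let $u=u(\sigma^1,v)\in\R^N$ satisfy $R(u,u)\to1$ in probability, and put
\[
Y=y_k(\sigma^1,u),\qquad\Gamma=R_{1,2}^{p-2}R(\sigma^2,u).
\]
Then, for each $t\ge1$, we have $\liminf_N\E^*\la\chi_t(Y)\ra>0$ and
\[
\E^*\la\chi_t(Y)\one\{\sigma_k^2\Gamma\le-\eta\}\ra\le\delta(t)\,\E^*\la\chi_t(Y)\ra+o(1).
\]
\end{lem}

\begin{proof}
We may normalize $u$ (replacing it by $\sigma^1$ if $u=0$) and halve $\eta$, at the cost of errors $o(1)$. So assume $R(u,u)=1$. The constants below do not depend on $t$. Since $\chi_t\ge1/2$ on $[t,t+1]$, Lemma~\ref{lem:dec}(a) gives
\begin{equation}\label{lower}
\E^*\la\chi_t(Y)\ra\ge e^{-t^2/2-Ct}.
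\end{equation}

Let $L$ be the local field of the second replica at $k$, that is, half the difference of the values of $H_N(\sigma^2)$ at $\sigma_k^2=1$ and at $\sigma_k^2=-1$. Then $L=L_0+O(1)$, where $L_0$ is a linear form in the star with bounded norm. On the couplings appearing in $y_k$, the coefficients of $L_0$ agree with those of $|\beta_p(N)|y_k(\sigma^2,\sigma^2)$, except at indices in which $k$ is repeated. By \eqref{b} and \eqref{inner}, the inner product of $L_0$ and $Y$ is $\alpha=|\beta_p|\Gamma+o(1)$, uniformly in the configurations.

Put $\eta'=|\beta_p|\eta/4$. For large $t$ and $N$,
\[
\{\sigma_k^2\Gamma\le-\eta\}\subset\{\sigma_k^2L\le-\eta't\}\cup\{|L_0-\alpha t|>\eta't\}.
\]
Neither $L$ nor $Y$ depends on $\sigma_k^2$. Given all other variables, the first event on the right has probability at most $e^{-2\eta't}$. Its contribution is thus at most $e^{-2\eta't}\E^*\la\chi_t(Y)\ra$.

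For the second event, use $\chi_t(y)\le e^{t(y-t)}$. For $s\in(0,1]$, the form $tY\pm stL_0$ has squared norm at most $t^2(1\pm2s\alpha+Cs^2)$. Lemma~\ref{lem:dec}(a) gives
\begin{align*}
\E^*\la\chi_t(Y)\one\{\pm(L_0-\alpha t)>\eta't\}\ra
&\le e^{-t^2-s\eta't^2}\,\E^*\la e^{tY\pm st(L_0-\alpha t)}\ra\\
&\le e^{-t^2/2-(s\eta'-Cs^2)t^2+Ct}.
\end{align*}
Choose $s$ with $s\eta'>Cs^2$ and compare with \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GG} for admissible sequences]
\step1 We first construct one admissible sequence in which $R_{1,2}$ converges in law to $\mu$. Choose $\beta^j\to\beta$ with all entries of $\beta^j$ nonzero. A probability measure on $[-1,1]$ is determined by its moments of order at least two. So, by (F2), $R_{1,2}$ converges in law to $\mu_{\beta^j,h}$ in the Gaussian model with parameters $(\beta^j,h)$. By the continuity and uniqueness in (F1), $\mu_{\beta^j,h}\to\mu$. Letting $j=j(N)$ grow slowly enough gives the required sequence. We call it the \emph{reference sequence}.

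Now fix an admissible sequence and functions $F=F_N:\Sigma_N^n\to[-1,1]$. Define signed measures on $[-1,1]$ by
\[
\mathscr D_N(\phi)=n\E\la F\phi(R_{1,n+1})\ra-\sum_{\ell=2}^n\E\la F\phi(R_{1,\ell})\ra-\E\la F\ra\int\phi\,d\mu .
\]
They have total mass zero and total variation at most $2n$. Pass to any subsequence along which $\mathscr D_N\to\mathscr D$ weakly and $R_{1,2}$ has a limiting law $\zeta$. It suffices to show that $\mathscr D=0$ or, in the symmetric case, that the image of $\mathscr D$ under $q\mapsto|q|$ is zero.

Put $\tau(q)=\sgn q$ in the symmetric case and $\tau(q)=1$ otherwise. Fix $a\in(-2,2)$ such that $\pm a$ are not atoms of $\zeta+\mu$, and let
\[
\phi_a(q)=|q|^{p-2}q\,\sgn(q-a\tau(q)).
\]
This function is continuous away from $\pm a$, so $\mathscr D_N(\phi_a)\to\mathscr D(\phi_a)$. We will show that $\mathscr D(\phi_a)=0$. All parameters in Steps 2--4 are chosen to serve both the given sequence and the reference sequence.

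\step2 Let $\eta>0$. We find a level $x$, a further subsequence and a constant $\rho\ne0$ such that
\begin{equation}\label{constdir}
\limsup_N\E\Big\la\one\Big\{|R_{1,2}|\ge\eta,\ \Big|\frac{R(\sigma^2,v)}\rho-\tau(R_{1,2})\Big|>\frac\eta4\Big\}\Big\ra\le\eta .
\end{equation}
Whichever $x$ is chosen, Proposition~\ref{prop:SA} provides a subsequence along which $\theta$ converges in probability to a constant, the same for both sequences. In particular, $N^{-1}\sum_kv_k$ converges to $\bar v=\lim\E^*\la\chi_x(X_k)\ra$. By Lemma~\ref{lem:dec}(a), $0<\bar v<1$.

If $h\ne0$, take $x=0$. By Proposition~\ref{prop:SA} and Step 3 of its proof, the magnetization of each replica converges to $m_*\ne0$. Hence $R(\sigma^2,v)\to m_*/2$ in probability, and \eqref{constdir} holds with $\rho=m_*/2$.

If $h=0$, take $\rho=\bar v$. By our choice of $p$, $\tau(q)=\sgn(q^{p-1})$ for $q\ne0$. Therefore
\begin{align*}
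\E\la\one\{|R_{1,2}|\ge\eta\}\,|R(\sigma^2,v)-\rho\tau(R_{1,2})|\ra
&\le\frac2N\sum_k\E\la\chi_x(X_k)\one\{\sigma_k^2R_{1,2}^{p-1}\le-\eta^{p-1}\}\ra+o(1)\\
&\le2\delta(x)\rho+o(1).
\end{align*}
The second inequality uses \eqref{star} and Lemma~\ref{lem:probe} with $u=\sigma^1$ and $t=x$. The sum being estimated does not involve the marks, so the lemma can be applied at level $0$. The function $\delta$ then does not depend on $x$. Choosing $x\ge1$ with $8\delta(x)\le\eta^2$ gives \eqref{constdir}, by Markov's inequality.

\step3 Let $w=\sigma^1-av/\rho$. The quantities $R(w,w)$ and $R(\sigma^1,w)$ are continuous functions of $\theta$. So $R(w,w)\to\kappa^2$ in probability for some $\kappa>0$; indeed $\kappa^2\ge1-\bar v$, because $|w_k|=1$ whenever $v_k=0$. Put $u=w/\kappa$, and let $r_*$ be the limit of $R(\sigma^1,u)$. In the notation of Lemma~\ref{lem:probe},
\[
Y=\frac{X_k-aX_k'/\rho}\kappa,\qquad\Gamma=\frac{R_{1,2}^{p-2}}\kappa\Big(R_{1,2}-a\frac{R(\sigma^2,v)}\rho\Big).
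\]

Let $\mathcal E$ be the union of the event in \eqref{constdir} and the event $\big||R_{1,2}|-|a|\big|\le\eta$. Outside $\mathcal E$ there are two cases. If $|R_{1,2}|<\eta$, then $|\sigma_k^2R_{1,2}^{p-1}-\phi_a(R_{1,2})|\le2\eta$. Otherwise,
\[
|\Gamma|\ge\frac{\eta^{p-1}}{2\kappa}\qquad\text{and}\qquad\phi_a(R_{1,2})=R_{1,2}^{p-1}\sgn\Gamma .
\]
The observable $\chi_t(Y)$ is of the form $\psi_k$. Let $B_N$ be the corresponding constant $\Lambda_N(\psi)$. Apply Lemma~\ref{lem:dec}(b) with $F=1$ and with $F=\one_{\mathcal E}$, and apply Lemma~\ref{lem:probe} at level $x$ with threshold $\eta^{p-1}/(2\kappa)$. For a sufficiently large fixed $t$, we obtain $\liminf B_N>0$ and
\[
\E^*\big\la\chi_t(Y)\,|\sigma_k^2R_{1,2}^{p-1}-\phi_a(R_{1,2})|\big\ra\le\big(3\eta+2\E\la\one_{\mathcal E}\ra\big)B_N+o(1).
\]
Here $\limsup_N\E\la\one_{\mathcal E}\ra\le\eta+(\zeta+\mu)\{q:\big||q|-|a|\big|\le\eta\}$, which tends to $0$ with $\eta$. So, given $\epsilon>0$, we can choose $\eta$, then $x$ and the subsequence, and then $t$, so that
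\begin{equation}\label{read}
\E^*\big\la\chi_t(Y)\,|\sigma_k^\ell R_{1,\ell}^{p-1}-\phi_a(R_{1,\ell})|\big\ra\le\epsilon B_N+o(1)\qquad\text{for all }\ell\ge2 .
\end{equation}

\step4 Under $\E^*$, the variable $X_k$ is a Gaussian linear form of norm one. Integrate by parts in its direction in $\E^*\la F\chi_t(Y)X_k\ra$, using \eqref{inner} and \eqref{W}. This gives
\begin{equation}\label{IBP}
\E^*\la F\Theta_k\ra=|\beta_p|\,\E^*\Big\la F\chi_t(Y)\Big(\sum_{\ell=2}^n\sigma_k^\ell R_{1,\ell}^{p-1}-n\sigma_k^{n+1}R_{1,n+1}^{p-1}\Big)\Big\ra+o(1),
\end{equation}
where
\[
\Theta_k=\chi_t(Y)\big(X_k-\partial_y\lambda(v_k,X_k)-|\beta_p|\sigma_k^1\big)-r_*\chi_t'(Y).
\]
The error comes only from replacing $\beta_p(N)$ and $R(\sigma^1,u)$ by their limits.

Lemma~\ref{lem:dec}(b) applies to the left side of \eqref{IBP}. On the right side, use \eqref{read} and then Lemma~\ref{lem:dec}(b) with $n+1$ replicas. With $A_N=\Lambda_N(\Theta)/(|\beta_p|B_N)$, we find
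\[
\Big|A_N\E\la F\ra-\sum_{\ell=2}^n\E\la F\phi_a(R_{1,\ell})\ra+n\E\la F\phi_a(R_{1,n+1})\ra\Big|\le2n\epsilon+o(1).
\]
The same inequality, with the same $A_N$, holds for the reference sequence with $n=1$ and $F=1$. There it reads $|A_N+\int\phi_a\,d\mu|\le2\epsilon+o(1)$. Hence $|\mathscr D(\phi_a)|\le(2n+2)\epsilon$. Since $\epsilon$ is arbitrary, $\mathscr D(\phi_a)=0$.

\step5 Suppose that the model is not symmetric. The measure $|q|^{p-2}q\,\mathscr D(dq)$ annihilates $\sgn(q-a)$ for a dense set of $a\in(-2,2)$, so it vanishes. Thus $\mathscr D$ is carried by $\{0\}$. Its total mass is zero, so $\mathscr D=0$. In the symmetric case $\phi_a(q)=|q|^{p-1}\sgn(|q|-a)$, and the same argument applies to the image of $\mathscr D$ under $q\mapsto|q|$.
\end{proof}

\section{Weak convergence of overlaps and spin distributions}\label{sec:spin}

Write $\bR=(R_{\ell,\ell'})_{\ell,\ell'\ge1}$ and $\bR_n=(R_{\ell,\ell'})_{\ell,\ell'\le n}$. Let $\mathscr R$ be the law of the overlap array of the Ruelle cascade directed by $\mu$. In the symmetric case we modify this definition by multiplying the $(\ell,\ell')$ entry by $\varepsilon_\ell\varepsilon_{\ell'}$, where the $\varepsilon_\ell$ are independent fair signs.

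\begin{thm}\label{thm:spin}
Assume \eqref{mom}, and let $0<\|\beta\|<\infty$ and $h\in\R$. Under $\E\la\cdot\ra_{H_{N,\xi}}$, the finite-dimensional distributions of $\big((\sigma_i^\ell)_{i,\ell\ge1},\bR\big)$ converge, and their limits do not depend on the law of $\xi$. The limiting law of $\bR$ is $\mathscr R$. In particular, $Q$ is ultrametric in the limit.
\end{thm}

Call an admissible sequence \emph{regular} if either $(\beta,h)$ is not symmetric, or $H_N(-\sigma)=H_N(\sigma)$ for all $\sigma$. We write $\mathsf E$ for expectation under a limiting law. The second assertion of the next proposition is where the uniformity over $F$ in \eqref{GG} is used.

\begin{prop}\label{prop:CI}
For a regular admissible sequence, $\bR$ converges in law to $\mathscr R$. Moreover, let $F_N:\Sigma_N^n\to[-1,1]$, and suppose that $(F_N,\bR)$ converges in law to $(\Phi,\bR)$ along a subsequence. Then $\Phi$ and $\bR$ are conditionally independent given $\bR_n$.
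\end{prop}

\begin{proof}
\step1 Let $m\ge n$ and $j\le m$. Apply \eqref{GG} to continuous functions of $(F_N,\bR_m)$, with replica $j$ in the role of the first. In the limit, the law of $Q_{j,m+1}$ given $(\Phi,\bR_m)$ is
\begin{equation}\label{pred}
\frac1m\Big(\mu+\sum_{\ell\le m,\ \ell\ne j}\delta_{Q_{j,\ell}}\Big).
\end{equation}
Without $\Phi$, this holds for all $m\ge1$. Apply (F3) to $\bR$ or, in the symmetric case, to its entrywise square. It follows that $Q$ is ultrametric and has the law of the cascade array directed by $\mu$. This conclusion does not use regularity.

For $q\le q'$, consider the events $\{Q_{j,m+1}\ge q\}$ and $\{Q_{j',m+1}\ge q'\}$. By ultrametricity, the first contains the second if $Q_{j,j'}\ge q$, and they are disjoint otherwise. So, given $\bR_m$, a finite intersection of such events is either empty or equal to one of them. The marginals \eqref{pred} therefore determine the conditional law of the vector $(Q_{j,m+1})_{j\le m}$, and this law depends only on $\bR_m$. If the model is not symmetric, induction on $m$ finishes the proof.

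\step2 In the symmetric case we must also determine the signs. Let $p$ be as in Section~\ref{sec:GG}; it is even. Put $T=R_{2,3}(R_{1,2}R_{1,3})^{p-1}$. Two integrations by parts at level $0$, followed by \eqref{star}, give
\begin{align*}
\E^*\la(X_k)^2\ra&=1+\beta_p(N)^2\,\E^*\big\la(\sigma_k^1-\sigma_k^2R_{1,2}^{p-1})(\sigma_k^1+\sigma_k^2R_{1,2}^{p-1}-2\sigma_k^3R_{1,3}^{p-1})\big\ra\\
&=1+\beta_p^2\,\E\la1-2R_{1,2}^p-R_{1,2}^{2p-2}+2T\ra+o(1).
\end{align*}
By Lemma~\ref{lem:dec}(b), the left side is the same for all admissible sequences, up to $o(1)$. By Step 1, so are the even moments of $R_{1,2}$ and $\E\la|T|\ra$. Hence so is $\E\la|T|-T\ra$. This last quantity tends to zero for the reference sequence, whose limiting overlaps are nonnegative. Consequently $R_{1,2}R_{1,3}R_{2,3}\ge0$ a.s.\ in every limit.

If $Q_{j,m+1}>0$ and $Q_{j',m+1}>0$, then $R_{j,j'}\ne0$ by ultrametricity, and $R_{j,m+1}R_{j',m+1}$ has the sign of $R_{j,j'}$. Thus $\bR_m$ and $(Q_{j,m+1})_{j\le m}$ determine $(R_{j,m+1})_{j\le m}$ up to one global sign. This sign is conditionally uniform, since $\sigma^{m+1}\mapsto-\sigma^{m+1}$ preserves the Gibbs measure. The law of $\bR_{m+1}$ given $(\Phi,\bR_m)$ is therefore a function of $\bR_m$ alone. It is the same function as for the law $\mathscr R$. Both assertions follow.
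\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spin}]
Fix $m,n\ge1$, and write a configuration on $N+m$ sites as $(\varepsilon,\sigma)\in\Sigma_m\times\Sigma_N$. Let $H_N'$ be the part of $H_{N+m,\xi}$ that does not involve $\varepsilon$, and let $\la\cdot\ra'$ be its Gibbs average. This is a regular admissible sequence, with $\beta_p(N)=\beta_p(N/(N+m))^{(p-1)/2}$.

Let $f:\Sigma_m^n\to[-1,1]$ and $\eta>0$. We claim that there is a continuous function $\Upsilon$ of finitely many overlaps, not depending on $N$ or on the law of $\xi$, such that
\begin{equation}\label{cavity}
\limsup_{N\to\infty}\sup_{F:\Sigma_N^n\to[-1,1]}\big|\E\la f(\varepsilon^1,\dots,\varepsilon^n)F\ra_{H_{N+m,\xi}}-\E\la F\,\Upsilon(\bR)\ra'\big|\le\eta .
\end{equation}

By Lemma~\ref{lem:L} and \eqref{b}, two changes cost only $o(1)$. We delete the couplings whose index has at least two entries among the first $m$ sites, and we make those with exactly one such entry Gaussian. The Hamiltonian becomes $H_N'(\sigma)+\sum_{j\le m}\varepsilon_j(z_j(\sigma)+h)$. Here the $z_j$ are centered Gaussian fields, independent of each other and of $H_N'$, with covariance $\sum_pp\beta_p(N)^2R(\sigma,\sigma')^{p-1}$. Summing over $\varepsilon$, we get
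\[
\E\la fF\ra_{H_{N+m,\xi}}=\E\frac{\la FU_1\ra'}{(\la U_0\ra')^n}+o(1),
\]
where
\[
U_0=\prod_{j\le m}\cosh(z_j(\sigma)+h)\ge1,\qquad U_1=2^{-mn}\sum_{\varepsilon^1,\dots,\varepsilon^n}f\,\exp\sum_{j,\ell}\varepsilon_j^\ell\big(z_j(\sigma^\ell)+h\big).
\]
All moments of $U_0$ and $U_1$ are bounded uniformly in $N$ and in the configurations. With an arbitrarily small error, we may therefore replace $U_0$ by $\min(U_0,K)$ for a large $K$, and then replace $y\mapsto y^{-n}$ by a polynomial on $[1,K]$. Write the powers of $\la\min(U_0,K)\ra'$ using extra replicas, and integrate over the fields $z_j$. The result is the $\E\la\cdot\ra'$-average of $F$ times a continuous function of the covariance matrix of the fields. The covariance converges uniformly to $\sum_pp\beta_p^2R^{p-1}$, and \eqref{cavity} follows.

Now take $F$ to be a continuous function of $\bR_n$. Overlaps computed on $N$ and on $N+m$ sites differ by $O(1/N)$. By Proposition~\ref{prop:CI}, $\E\la F\Upsilon\ra'\to\int F\Upsilon\,d\mathscr R$. Letting $\eta\to0$ shows that $\E\la fF\ra$ converges to a limit that does not depend on the law of $\xi$.
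\end{proof}

\section{Identities for multi-overlaps}\label{sec:multi}

In this section the Hamiltonian is $H_{N,\xi}$, and only \eqref{mom} is assumed. For a finite set $A$ of replica labels, the multi-overlap is $R_A=N^{-1}\sum_i\prod_{\ell\in A}\sigma_i^\ell$.

\begin{lem}\label{lem:multi}
Let $A\subset[n]$. In every subsequential limit in law of $(R_A,\bR)$, the variable $R_A$ is a.s.\ a function of $\bR_n$.
\end{lem}

\begin{proof}
We use \eqref{cavity} with $m=1$. Pass to a further subsequence along which $(R_A,\bR)$ also converges under $\E\la\cdot\ra'$, with limiting expectation $\mathsf E'$. By Proposition~\ref{prop:CI}, $\bR$ has law $\mathscr R$ in both limits, and $\mathsf E'[R_A\mid\bR]=\gamma(\bR_n)$ for a measurable function $\gamma$ with $|\gamma|\le1$.

Let $\tilde\gamma$ and $\varphi$ be continuous functions of $\bR_n$ bounded by one. In \eqref{cavity} take $F=(R_A-\tilde\gamma)\varphi/2$, and either $f=1$ or $f=\prod_{\ell\in A}\varepsilon^\ell$. The function $F$ differs by $o(1)$ from its analogue on all $N+1$ sites. So, by symmetry between sites, the second choice of $f$ may be replaced by $R_A$ in the limit. For $j=0,1$ we obtain
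\[
\big|\mathsf E[(R_A)^j(R_A-\tilde\gamma)\varphi]\big|\le2\eta+\big|\mathsf E'[(R_A-\tilde\gamma)\varphi\Upsilon]\big|\le2\eta+\|\Upsilon\|_\infty\int|\gamma-\tilde\gamma|\,d\mathscr R .
\]
Let $\tilde\gamma\to\gamma$ in $L^1(\mathscr R)$, and then let $\eta\to0$. This gives $\mathsf E[(R_A-\gamma)\varphi]=0$ and $\mathsf E[R_A(R_A-\gamma)]=0$. By approximation, the first identity also holds for $\varphi=\gamma$. Subtracting, we get $\mathsf E(R_A-\gamma)^2=0$.
\end{proof}

Fix $n$, and let $p\ge2$ now be arbitrary. For $\bi\in[N]^p$, $r\ge1$ and a function $F$ of $n$ replicas,
\begin{equation}\label{der}
\frac{d^r}{dJ^r}\la F\ra_{H+J\sigma_\bi}=\la FP_{\bi,r}\ra_{H+J\sigma_\bi},\qquad P_{\bi,r}=\prod_{j=n}^{n+r-1}\Big(\sum_{\ell\le j}\sigma_\bi^\ell-j\sigma_\bi^{j+1}\Big).
\end{equation}
In the notation of \cite{YTC}, $FP_{\bi,r}=\mathrm D_\bi^rF$. Put
\[
S_{p,r}=N^{-p}\sum_{\bi\in[N]^p}P_{\bi,r}.
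\]
Expanding the product shows that $S_{p,r}$ is a linear combination of the powers $(R_A)^p$, with coefficients independent of $N$. The sets $A\subset[n+r]$ that occur have $|A|\equiv r\pmod2$.

Identities for such combinations are known in diluted models \cite{DSF}. For generic Gaussian mixtures with $\beta_2\neq0$, the cases $p=2$ and $r\in\{3,4\}$ of the next result, with $F$ a fixed product of spins, are \cite[Proposition~3.2]{YTC}.

\begin{prop}\label{prop:S}
Assume \eqref{mom}. Let $n,r\ge1$ and $p\ge2$, with $p$ even if the model is symmetric. Then
\[
\lim_{N\to\infty}\sup_{F:\Sigma_N^n\to[-1,1]}|\E\la FS_{p,r}\ra|=0 .
\]
\end{prop}

\begin{proof}
Let $\varphi$ be a continuous function of $\bR_n$, and set
\[
u_N(J)=N^{-p}\sum_{\bi\in[N]^p}\E\la\varphi\ra_{H_{N,\xi}+J\sigma_\bi}.
\]
For fixed $J$ and any choice of indices $\bi_N$, the sequence $H_{N,\xi}+J\sigma_{\bi_N}$ is admissible and regular. By Proposition~\ref{prop:CI}, $u_N(J)\to\int\varphi\,d\mathscr R$, and this limit does not depend on $J$. By \eqref{der}, the derivative $u_N^{(r+1)}$ is bounded uniformly in $N$ and $J$. Approximating $u_N^{(r)}(0)$ by finite differences gives
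\begin{equation}\label{Szero}
\E\la\varphi S_{p,r}\ra=u_N^{(r)}(0)\to0 .
\end{equation}

Now let $F_N:\Sigma_N^n\to[-1,1]$ be arbitrary. Pass to a subsequence along which $F_N$, the array $\bR$ and all multi-overlaps converge jointly in law. Let $\Phi$ and $S$ be the limits of $F_N$ and $S_{p,r}$. By Lemma~\ref{lem:multi}, $S$ is a function of $\bR$. By \eqref{Szero}, $\mathsf E[S\mid\bR_n]=0$. The conditional independence in Proposition~\ref{prop:CI} gives
\[
\mathsf E[\Phi S]=\mathsf E\big[\mathsf E[\Phi\mid\bR_n]\,\mathsf E[S\mid\bR_n]\big]=0 .\qedhere
\]
\end{proof}

\section{Total variation universality of Gibbs measures}\label{sec:TV}

\begin{thm}\label{thm:TV}
Assume \eqref{mom}, and let $0<\|\beta\|<\infty$ and $h\in\R$. Then \eqref{TV} holds under either of the following conditions:
\begin{enumerate}
\item[\rm(a)] $\E\xi^4<\infty$ and $h\,\E\xi^3=0$;
\item[\rm(b)] $\beta_2=0$ and $\E|\xi|^3<\infty$.
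\end{enumerate}
\end{thm}

\begin{proof}
\step1 For $t\in[0,1]$, let $\xi^t$ have the law of $\xi$ with probability $t$ and be standard Gaussian otherwise. It satisfies \eqref{mom}. Write $\la\cdot\ra_t$ for the model with i.i.d.\ couplings of this law, and let $f_\bi(y)$ be $\E\la F\ra_t$ with the coupling of index $\bi$ set to $y$. The product rule gives
\begin{equation}\label{mix}
\E\la F\ra_1-\E\la F\ra_0=\int_0^1\sum_\bi\big(\E f_\bi(\xi)-\E f_\bi(g)\big)\,dt .
\end{equation}
By \eqref{der}, $|f_\bi^{(r)}|\le C_rb_\bi^r$. So the summands are $O(b_\bi^3)$, which justifies \eqref{mix} for infinite mixtures by truncation. The same bound shows that the orders $p\ge4$ contribute $O(N^{-1/2})$.

For the other orders, Taylor's formula and dominated convergence give
\begin{align*}
\E f_\bi(\xi)-\E f_\bi(g)&=\tfrac16\E\xi^3\,f_\bi'''(0)+o(N^{-3})&&(p=3),\\
\E f_\bi(\xi)-\E f_\bi(g)&=\tfrac16\E\xi^3\,f_\bi'''(0)+\tfrac1{24}(\E\xi^4-3)f_\bi^{(4)}(0)+o(N^{-2})&&(p=2).
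\end{align*}
The second line is needed only in case (a). Since $\xi^t$ is centered, $f_\bi^{(r)}(0)=\E f_\bi^{(r)}(\xi^t)+O(b_\bi^{r+2})$. Hence, up to an error $o(1)$ that is uniform in $t$ and $F$, the integrand in \eqref{mix} equals
\begin{equation}\label{three}
\frac{\beta_2^3\,\E\xi^3}6\sqrt N\,\E\la FS_{2,3}\ra_t+\frac{\beta_2^4(\E\xi^4-3)}{24}\E\la FS_{2,4}\ra_t+\frac{\beta_3^3\,\E\xi^3}6\E\la FS_{3,3}\ra_t .
\end{equation}
In case (b) the first two terms are absent.

The last two terms are bounded. For each $t$ they tend to zero uniformly in $F$, by Proposition~\ref{prop:S}; note that the model is not symmetric when $\beta_3\ne0$. Their integrals over $t$ therefore tend to zero. It remains to treat the first term when $h=0$.

\step2 Let $h=0$. Only sets $A$ of odd size occur in $S_{2,3}$. So it suffices to show that, uniformly in $t$,
\begin{equation}\label{odd}
\E\la(R_A)^2\ra_t=O(1/N)\qquad\text{for }|A|\text{ odd}.
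\end{equation}
The left side equals $\E\varphi+O(1/N)$, where $\varphi=\la\sigma_1\sigma_2\ra_t^{|A|}$ is viewed as a function of the couplings. By Lemma~\ref{lem:L} and \eqref{b}, we may delete the couplings that contain both sites $1$ and $2$, at a cost $O(1/N)$.

For $j=1,2$, let $I_j$ be the set of remaining indices in which site $j$ occurs an odd number of times. These two sets are disjoint. Let $T_j$ be the operator that reverses the signs of the couplings in $I_j$. Since $h=0$, the substitution $\sigma_j\mapsto-\sigma_j$ shows that $T_j\varphi=-\varphi$. Thus
\[
4\,\E\varphi=\E(1-T_1)(1-T_2)\varphi .
\]
Reverse the signs one at a time in each set. The right side becomes a sum over $(\bi,\bj)\in I_1\times I_2$ of expected double differences in the two couplings of indices $\bi$ and $\bj$. For a function $u$ of one variable, we have $|\E u(\xi^t)-\E u(-\xi^t)|\le C\|u'''\|_\infty$. Use this in both variables, together with the bound $|\partial_\bi^3\partial_\bj^3\varphi|\le Cb_\bi^3b_\bj^3$ that follows from \eqref{der}. By \eqref{b},
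\[
|\E\varphi|\le C\sum_{\bi\in I_1}b_\bi^3\sum_{\bj\in I_2}b_\bj^3=O(1/N).
\]
This proves \eqref{odd}. The first term of \eqref{three} is therefore $O(N^{-1/2})$.
\end{proof}

The condition $h\,\E\xi^3=0$ cannot be removed from (a). In a field, a third moment can shift the magnetization by an amount comparable to its fluctuations.

\begin{prop}\label{prop:sharp}
Let $\xi$ be bounded and satisfy \eqref{mom} and $\E\xi^3\ne0$. Let $h\ne0$ satisfy $\tanh^4h\ne1/3$. Then in the SK model, for all sufficiently small $\beta_2>0$,
\[
\liminf_{N\to\infty}\sup_{F:\Sigma_N\to[-1,1]}\big|\E\la F\ra_{H_{N,\xi}}-\E\la F\ra_{H_{N,g}}\big|>0 .
\]
\end{prop}

\begin{proof}
We use the couplings $\xi^t$ from the previous proof. Put
\[
M=\sum_i\sigma_i,\qquad\vartheta=\tanh h,\qquad m_{ij}=\la\sigma_i\sigma_j\ra,\qquad\Gamma_{ij}=\Cov_G(M,\sigma_i\sigma_j).
\]
Up to a constant, $H=\frac12\sigma\cdot J\sigma+hM$, with $J$ symmetric and zero on the diagonal. By the standard norm bound for matrices with independent subgaussian entries, $\|J\|\le K\beta_2$ outside an event of probability $O(e^{-cN})$, where $K$ depends only on the law of $\xi$. The exceptional event is negligible in all expectations below. Take $K\beta_2\le1/4$. Then, off that event, $\tilde J=J+K\beta_2I$ satisfies $0\preceq\tilde J\preceq I/2$.

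\step1 Eldan, Koehler and Zeitouni \cite{EKZ} prove that an Ising measure with interaction $0\preceq\tilde J\prec I$ and any external field satisfies
\[
(1-\|\tilde J\|)\Var_Gf\le\sum_i\big\la\Var_G\big(f\mid(\sigma_j)_{j\ne i}\big)\big\ra .
\]
It follows that $\Var_GM\le2N$, that $\la(M-\la M\ra)^4\ra\le CN^2$, and that $\Var_G(\sigma\cdot A\sigma)\le8N\sum_{i,j}A_{ij}^2$ for every matrix $A$. Since $\sum_{i,j}\Gamma_{ij}^2=\Cov_G(M,\sigma\cdot\Gamma\sigma)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Gamma}
\sum_{i,j}\Gamma_{ij}^2\le16N^2 .
\end{equation}

For $i\ne j$, add $y\sigma_i\sigma_j$ to the Hamiltonian. Then $m_{ij}$ becomes $\tanh(y_0+y)$ for some $y_0$, and $\la M\ra$ is an affine function of this quantity. So at $y=0$ the first and third derivatives of $\la M\ra$ are $\Gamma_{ij}$ and $-2(1-3m_{ij}^2)\Gamma_{ij}$. For general $y$, its first four derivatives are bounded by $Ce^{2|y|}|\Gamma_{ij}|$, and $|\Gamma_{ij}|$ changes by a factor of at most $e^{2|y|}$.

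The Efron--Stein inequality and \eqref{Gamma} now give $\Var\la M\ra\le CN$. Hence $M$ has variance at most $CN$ under $\E\la\cdot\ra_t$. Also \eqref{mix}, Taylor's formula and \eqref{Gamma} give
\begin{equation}\label{shift}
\Delta:=\E\la M\ra_1-\E\la M\ra_0=-\frac{\beta_2^3\,\E\xi^3}{3N^{3/2}}\int_0^1\E\sum_{i,j}(1-3m_{ij}^2)\Gamma_{ij}\,dt+O(1).
\end{equation}

\step2 The conditional mean of $\sigma_i$ given the other spins is $\tanh(h+(J\sigma)_i)$. Hence $|\la\sigma_i\ra-\vartheta|\le\la|(J\sigma)_i|\ra$, and $|m_{ij}-\vartheta^2|\le\la|(J\sigma)_i|+|(J\sigma)_j|\ra$ for $i\ne j$. It follows that
\[
|\la M\ra-N\vartheta|\le K\beta_2N,\qquad\sum_{i\ne j}(m_{ij}-\vartheta^2)^2\le4K^2\beta_2^2N^2 .
\]
Moreover $\Gamma_{ii}=0$, and $\sum_{i,j}\Gamma_{ij}=\Cov_G(M,M^2)=2\la M\ra\Var_GM+O(N^{3/2})$. Together with \eqref{Gamma}, these estimates yield
\[
\sum_{i,j}(1-3m_{ij}^2)\Gamma_{ij}=2\vartheta(1-3\vartheta^4)N\Var_GM+O(\beta_2N^2)+O(N^{3/2}),
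\]
with constants independent of $\beta_2$ and $t$.

To bound $\Var_GM$ from below, let $z=\tilde J^{1/2}\sigma+z_0$, where $z_0$ is an independent standard Gaussian vector. Given $z$, the spins are independent with fields $h+y_i$, where $y=\tilde J^{1/2}z$. The mean of $|y|^2$ is at most $N$. Using $\cosh^{-2}u\ge e^{-2|u|}$ and Jensen's inequality, we get $\Var_GM\ge e^{-2|h|-2}N$. So, for small $\beta_2$ and large $N$, \eqref{shift} gives $|\Delta|\ge c\sqrt N$.

Finally, let $d_N$ be the supremum in the statement. It is the $\ell^1$ distance between the two averaged laws of $\sigma$. Integrate $M-\E\la M\ra_0$ against their difference and apply the Cauchy--Schwarz inequality. This gives $\Delta^2\le d_N(CN+\Delta^2)$, so $d_N$ is bounded away from zero.
\end{proof}

\section{A replacement lemma}\label{sec:L}

We record the form of Lindeberg's argument used above; compare \cite{Cha} and \cite[Section~6]{YTC}. We consider functions $f$ of the couplings of an admissible Hamiltonian. We assume that the couplings of sufficiently high order enter $f$ only through the vector $(H_N(\sigma))_{\sigma\in\Sigma_N}$, and that $f$ is Lipschitz in this vector.

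\begin{lem}\label{lem:L}
Let $I$ be a set of indices, and suppose that $|\partial_\bi^rf|\le Kb_\bi^r$ for $\bi\in I$ and $r=2,3$. Setting the couplings in $I$ to zero changes $\E f$ by at most $K\sum_{\bi\in I}b_\bi^2$. Replacing them by independent standard Gaussians changes $\E f$ by at most $K\delta_N\sum_{\bi\in I}b_\bi^2$, where $\delta_N\to0$ depends only on the admissible sequence.
\end{lem}

\begin{proof}
As $p_0\to\infty$, the part of $H_N(\sigma)$ of order greater than $p_0$ tends to zero in $L^2$. So we may assume that there are finitely many couplings, and change them one at a time. As a function of the coupling $y$ of index $\bi$,
\begin{align*}
|f(y)-f(0)-yf'(0)|&\le Kb_\bi^2y^2,\\
|f(y)-f(0)-yf'(0)-\tfrac12y^2f''(0)|&\le Kb_\bi^2y^2\min(1,b_\bi|y|).
\end{align*}
Take expectations and use \eqref{mom} and \eqref{b}. Both claims follow, with
\[
\delta_N=\E\big[\xi^2\min(1,C|\xi|/\sqrt N)\big]+\E\big[g^2\min(1,C|g|/\sqrt N)\big].
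\]
This tends to zero by dominated convergence.
\end{proof}

In our applications, $f$ is either $\log\sum_\omega e^{K_\omega}$ or $\sum_\omega F_\omega e^{K_\omega}/\sum_\omega e^{K_\omega}$. Here $|\partial_\bi^rK_\omega|\le Cb_\bi^r$ for $1\le r\le3$, and $|\partial_\bi^rF_\omega|\le Cb_\bi^r$ for $0\le r\le3$. In both cases, direct differentiation gives the hypothesis of the lemma, with $K$ depending only on $C$.

\end{document}
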